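# When Is the Bootstrapped Information Bottleneck Valid? A Necessary and Sufficient Condition and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrapped information bottleneck (BIB) selects an encoder using confidence ellipses for compression $I(X;T)$ and sufficiency $I(Y;T)$. Its theory covers fixed finite alphabets and, under compactness assumptions, variational bounds on the two quantities. We determine exactly when bootstrapping the plug-in estimator is valid for the *true* pair. For finitely many labels and any encoder with $I(X;T)<\infty$, the bootstrap is consistent *if and only if* $\iota=\log\frac{p(T|X)}{p(T|Y)}$ satisfies $\Pr(\iota>s)=o(e^{-s/2})$. A special case proves a conjecture of Mesner on plug-in entropy, together with its converse. We also give a dimension-free finite-sample error bound. For encoders whose likelihood ratio is at most $K$, the normal approximation from $N$ samples is valid up to $K=o(N^{1/2})$. The bootstrap is valid up to $K=o(N^{3/4})$, or $K=o(N^{5/6})$ for deterministic encoders. *All three thresholds are sharp.*

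## 1 Introduction

The information bottleneck (IB) of Tishby et al. (2000) seeks a representation $T$ that keeps what an input $X$ says about a label $Y$ and discards the rest. In practice one trains several encoders, often by variational methods (Alemi et al., 2017), and compares them on validation data. Anonymous (2026), cited below as [BIB], bases this comparison on bootstrap ellipses. Theorem 3.3 of [BIB] proves bootstrap consistency for plug-in mutual information (MI) on a fixed finite alphabet. Its main result, Theorem 3.4, treats neural estimators with compact inputs, bounded weights and Lipschitz activations. That result concerns one coordinate at a time and gives no rate. Its intervals contain the variational bounds, whose distance from the true MI does not shrink with more validation data.

More is known for discrete entropy. Asymptotic normality of the plug-in estimator goes back to Basharin (1959). Paninski (2003) allowed alphabets of size $o(\sqrt N)$, and Zhang and Zhang (2012) gave a sufficient condition on countable alphabets. Yu and Miao (2026) added Berry–Esseen bounds, and Hashino and Tsukuda (2026) studied the bias under regular variation. Mesner (2025) proved that a different estimator is efficient when the ordered masses are $o(k^{-2})$, and conjectured the same for the plug-in. DeDeo et al. (2013) studied bootstrap bias correction numerically. Farzaneh and Simeone (2026) describe finite-sample tests of the IB constraint for discrete variables.

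For Gaussian noise, Goldfeld et al. (2020) proved that plug-in entropy attains the parametric rate for sub-Gaussian inputs. Sreekumar et al. (2022) proved limit theorems and bootstrap consistency for smoothed divergences. Their argument uses a central limit theorem for the output density in an $L^2$ space. In our setting this requires finite $\chi^2$-information, which can fail even for sub-Gaussian inputs (Goldfeld et al., 2020). We know of no earlier necessary and sufficient condition for bootstrapping plug-in MI.

### 1.1 Summary of contributions

- **For a fixed encoder,** we characterize joint bootstrap validity for the true pair by one tail condition (Theorem 3.2). We make the condition explicit for discrete and Gaussian encoders.
- **At finite sample size,** we bound the bootstrap error with absolute constants (Theorem 3.5) and characterize each rate $N^{-\gamma}$, $0<\gamma<1/2$. For entropy this doubles the exponent of Yu and Miao (2026).
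- **For encoders that grow with the sample,** we find sharp thresholds (Theorem 3.7). Reflecting the BIB ellipse through the estimate raises the threshold from $N^{1/2}$ to $N^{3/4}$.

## 2 Information bottleneck method

Let $Z=(X,Y)\sim P$, where $Y$ takes $M<\infty$ values, each with positive probability. An encoder is a Markov kernel $p(dt|x)$ between standard Borel spaces. We treat it as fixed, as when it is trained on separate data. The IB problem is to minimize $I(X;T)$ subject to $I(Y;T)\ge\alpha$. **Throughout, we assume $I(X;T)<\infty$.**

### 2.1 Estimating $I(X;T)$ and $I(Y;T)$

Let $\mathbf I(\mu)=(I(X;T),I(Y;T))$ when $Z\sim\mu$. Let $P_N$ be the empirical measure of i.i.d. validation data $Z_1,\dots,Z_N$, and let $P_N^*$ be that of $N$ draws with replacement from these data. Write $\mathbb E^*$ for expectation given the data, and set

$$\mathbf I=\mathbf I(P),\qquad \hat{\mathbf I}=\mathbf I(P_N),\qquad \hat{\mathbf I}^*=\mathbf I(P_N^*).$$

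If $\hat p(t)$ and $\hat p(t|y)$ are the averages of $p(t|X_i)$ over all points and over those labelled $y$, then

$$\hat{\mathbf I}=\frac1N\sum_{i=1}^N\int\Big(\log\frac{p(t|X_i)}{\hat p(t)},\ \log\frac{\hat p(t|Y_i)}{\hat p(t)}\Big)\,p(dt|X_i).\tag{1}$$

Ratios of densities denote Radon–Nikodym derivatives. Equation (1) is the variational IB estimate with the encoder noise integrated out and the prior and decoder optimized on the validation sample. When $T=X$ is discrete, its second coordinate is the estimator in Theorem 3.3 of [BIB].

### 2.2 The superfluous information density

Define

$$\iota=\log\frac{p(T|X)}{p(T|Y)},\qquad R=\frac{e^{\iota}}{p(Y)},\qquad \phi(Z)=\mathbb E\Big[\Big(\log\frac{p(T|X)}{p(T)},\ \log\frac{p(T|Y)}{p(T)}\Big)\,\Big|\,Z\Big].$$

The mean of $\iota$ is $I(X;T)-I(Y;T)$, the information that the IB aims to discard. Let $\Sigma=\operatorname{Cov}\phi(Z)$ when it exists. The bias and the mean bootstrap bias are

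$$b=\mathbb E\hat{\mathbf I}-\mathbf I,\qquad b^*=\mathbb E(\hat{\mathbf I}^*-\hat{\mathbf I}).$$

## 3 The bootstrap and uncertainty quantification

### 3.1 Theory

#### 3.1.1 Normal approximation for nonlinear statistics

Let $\mathcal L_N$ and $\mathcal L_N^\circ$ be the laws of $\sqrt N(\hat{\mathbf I}-\mathbf I)$ and $\sqrt N(\hat{\mathbf I}-\mathbb E\hat{\mathbf I})$. These are the centerings used in Theorems 3.3 and 3.4 of [BIB], respectively. Let $\mathcal L_N^*$ be the law of $\sqrt N(\hat{\mathbf I}^*-\hat{\mathbf I})$ given the data.

We write $d_{\rm BL}$ for the bounded Lipschitz distance, and $d_{\rm C}$ for the supremum of the difference in probability over convex Borel sets. Constants $c,C>0$ are absolute unless stated otherwise. We use the following published bound.

**Theorem 3.1 (Shao and Zhang, 2022, Theorem 2.1).** *Let $\zeta_1,\dots,\zeta_N$ be independent. Let $\xi_i=h_i(\zeta_i)\in\mathbb R^d$ be centered, with $\sum_i\operatorname{Cov}\xi_i=\mathrm{Id}$, and let $D=D(\zeta_1,\dots,\zeta_N)\in\mathbb R^d$. If $\Delta\ge|D|$ and $\Delta_i$ is a function of $(\zeta_j)_{j\ne i}$, then the $d_{\rm C}$ distance from the law of $\sum_i\xi_i+D$ to $\mathcal N(0,\mathrm{Id})$ is at most*

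$$259\sqrt d\sum_i\mathbb E|\xi_i|^3+2\,\mathbb E\Big[\Big|\sum_i\xi_i\Big|\Delta\Big]+2\sum_i\mathbb E\big[|\xi_i|\,|\Delta-\Delta_i|\big].$$

#### 3.1.2 Arbitrary encoders

**Theorem 3.2 (Characterization of bootstrap validity).** *The following are equivalent.*

- *(a) $\Pr(\iota>s)=o(e^{-s/2})$ as $s\to\infty$.*
- *(b) $d_{\rm BL}(\mathcal L_N^*,\mathcal L_N)\to0$ in probability.*
- *(c) $d_{\rm BL}(\mathcal L_N^*,\mathcal L_N^\circ)\to0$ in probability.*
- *(d) $\mathcal L_N$ converges weakly to a centered, possibly degenerate, normal law.*

*When they hold, $\phi$ has moments of all orders, $\sqrt N(\hat{\mathbf I}-P_N\phi)\to0$ in $L^2$, and all three laws converge to $\mathcal N(0,\Sigma)$, the bootstrap law in probability.*

*Proof outline.* The estimator is a sample mean plus a combination of KL divergences. Once $\mathbb E\iota^2<\infty$, these divergences fluctuate by $o(N^{-1/2})$, so only the biases matter. The delicate implication is (b) ⇒ (a), since the bootstrap might reproduce a large bias. A comparison with half-sampling shows that it cannot do so at all large sample sizes. Appendix A.3 gives the details.

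The proof gives linear expansions of both $\hat{\mathbf I}$ and $\hat{\mathbf I}^*$. Square-integrable sample means can therefore be appended as further coordinates. Under (a), the delta method then gives bootstrap validity for fixed-critic variational bounds *jointly* with the true values.

#### 3.1.3 Discrete and neural encoders

For a probability mass function $p$, let $p_{(1)}\ge p_{(2)}\ge\cdots$ be its ordered masses.

**Corollary 3.3 (Discrete plug-in estimators).** *Let $T=f(X)$ take countably many values, with mass function $p$. Then (a)–(d) hold if and only if $p_{(k)}=o(k^{-2})$.*

Taking $T=X$ extends the discrete result of [BIB] to countable inputs and tables with empty cells. If $Y$ is also constant, the first coordinate is plug-in entropy, with influence function $-\log p(X)-H(X)$. This proves the conjecture of Mesner (2025) and its converse.

**Corollary 3.4 (Gaussian encoders).** *Let $T\mid X=x\sim\mathcal N(f(x),\Lambda(x))$ in $\mathbb R^d$. Assume $f$ and $\Lambda$ are measurable and the eigenvalues of $\Lambda(x)$ lie in a fixed compact subset of $(0,\infty)$. Set $p_v=\Pr(f(X)\in v+[0,1)^d)$ for $v\in\mathbb Z^d$. Then (a)–(d) hold if and only if $p_{(k)}=o(k^{-2})$. In particular, $\mathbb E|f(X)|^d<\infty$ suffices, and no moment of lower order does.*

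Thus the network need not be bounded or continuous, and the criterion does not depend on the noise level. Both corollaries are proved in Appendix A.4.

#### 3.1.4 Finite samples

**Theorem 3.5 (Dimension-free error bound).** *Assume that $\mathbb E\iota^2<\infty$, that $\Sigma$ has least eigenvalue $\lambda>0$, and that $\rho^2:=\mathbb E|\Sigma^{-1/2}(\phi-\mathbf I)|^4<\infty$. Set*

$$m_j=\mathbb E\log^j(1+R/N),\qquad \varepsilon_N=\frac{\rho}{\sqrt N}+\sqrt{\frac{m_1+m_2}{\lambda}}.$$

*Then, for every $N$,*

$$d_{\rm C}\big(\mathcal L_N,\mathcal N(\sqrt N b,\Sigma)\big)+\mathbb E\,d_{\rm C}\big(\mathcal L_N^*,\mathcal N(\sqrt N b^*,\Sigma)\big)\le C\varepsilon_N,\tag{2}$$

$$|b|+|b^*|\le Cm_1,\qquad |b-b^*|\le Cm_2.\tag{3}$$

*Consequently, $\mathbb E\,d_{\rm C}(\mathcal L_N^*,\mathcal L_N)\le C\big(\varepsilon_N+m_2\sqrt{N/\lambda}\big)$. The same holds for either coordinate alone, with its variance in place of $\Sigma$.*

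*Proof outline.* We apply Theorem 3.1 to the sample and, conditionally, to the resample. The second bound in (3) comes from cancellation of the leading bias terms. See Appendix A.5.

Since $m_1,m_2\le\mathbb ER/N$, the error is $O(N^{-1/2})$ whenever $\mathbb Ee^\iota<\infty$. The slower polynomial rates have an exact characterization.

**Corollary 3.6 (Rates).** *Fix a model as in Theorem 3.5, and let $0<\gamma<1/2$. The following three statements are equivalent:*

$$\Pr(\iota>s)=O(e^{-(1/2+\gamma)s}),\qquad d_{\rm C}(\mathcal L_N,\mathcal N(0,\Sigma))=O(N^{-\gamma}),\qquad \mathbb E\,d_{\rm C}(\mathcal L_N^*,\mathcal L_N)=O(N^{-\gamma}).$$

*For constant $Y$, the same holds with the hypotheses and conclusions restricted to the first coordinate.*

Theorem 3.1 of Yu and Miao (2026) gives the rate $N^{-\gamma/2}$ for plug-in entropy. Its hypotheses imply $\sum_k\min(p_k,1/N)=O(N^{-1/2-\gamma})$, and hence our tail condition. Corollary 3.6 improves that rate to $N^{-\gamma}$.

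#### 3.1.5 Encoders that grow with the sample

Fix $\delta\in(0,1)$. Let $\mathcal E_+$ be the ellipse of Algorithm 1 in [BIB], computed from the exact bootstrap law of $\hat{\mathbf I}^*$. It is determined by the bootstrap mean, the bootstrap covariance and the $(1-\delta)$-quantile of the Mahalanobis distance. Let $\mathcal E_-=2\hat{\mathbf I}-\mathcal E_+$ be its reflection, as in the classical basic bootstrap (see Hall, 1992).

Fix a sufficiently small $\lambda_0>0$ and a sufficiently large $\rho_0$. Let $\mathcal C(K)$ consist of all data laws and encoders, with any finite number of labels, for which $R\le K$, $\lambda\ge\lambda_0$ and $\rho\le\rho_0$.

**Theorem 3.7 (Sharp thresholds).** *Let $K_N\to\infty$.*

1. *Each of $d_{\rm C}(\mathcal L_N,\mathcal N(0,\Sigma))\to0$ and $\Pr(\mathbf I\in\mathcal E_+)\to1-\delta$ holds uniformly over $\mathcal C(K_N)$ if and only if $K_N=o(N^{1/2})$.*
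2. *Each of $\mathbb E\,d_{\rm C}(\mathcal L_N^*,\mathcal L_N)\to0$ and $\Pr(\mathbf I\in\mathcal E_-)\to1-\delta$ holds uniformly over $\mathcal C(K_N)$ if and only if $K_N=o(N^{3/4})$.*
3. *Over the deterministic encoders in $\mathcal C(K_N)$, statement 2 holds with $5/6$ in place of $3/4$.*

*Proof outline.* The relevant biases are of order $K/N$, $(K/N)^2$ and $(K/N)^3$. One family of encoders attains all three. See Appendix A.6.

For a finite table with $T=X$, one may take $K$ to be the reciprocal of the smallest positive cell probability. That the bootstrap can outlast the normal approximation by reproducing a bias was shown for robust regression by Mammen (1989).

**Corollary 3.8 (Confidence regions).** *Fix a model as in Theorem 3.5. If (a) holds, both ellipses contain the true pair $\mathbf I$ with probability tending to $1-\delta$. Otherwise, $\liminf_N\Pr(\mathbf I\in\mathcal E_\pm)<1-\delta$ for both.*

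### 3.2 Methodology and algorithmic outline

Suppose that each of $L$ trained candidates satisfies (a) and has nonsingular $\Sigma$. Compute $\mathcal E_-$ for each at level $1-\delta/L$. Admit a candidate if its lower limit for $I(Y;T)$ is at least $\alpha$. Among those admitted, select the one with the smallest upper limit for $I(X;T)$.

By Corollary 3.8 and a union bound, the asymptotic probability of admitting an infeasible candidate is at most $\delta$. The ellipses also shrink to the true points. Hence, with probability tending to one, the selected encoder compresses at least as well as every candidate with $I(Y;T)>\alpha$. Variational bounds with a fixed gap do not give this second guarantee.

When the encoder density can be evaluated, (1) can be computed by simulation. Both likelihood ratios in (1) are at most $N$, so their logarithms have second moment at most $1+\log^2N$. With $n$ noise draws per point, the mean squared error per coordinate is at most $(1+\log^2N)/(Nn)$. This is $o(1/N)$ for $n\gg\log^2N$, in any dimension.

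## 4 Limitations

Our results concern the plug-in pair, finitely many labels and encoders trained on separate data. The necessity statements apply to the pair, and $I(Y;T)$ alone may need less. They do not rule out other estimators. Direct evaluation of (1) takes time quadratic in $N$. Its first coordinate never exceeds $\log N$, so variational bounds remain useful for weakly compressed encoders. We report no experiments.

## 5 Conclusion

The tail of the superfluous information density decides whether the bootstrap locates a fixed encoder in the information plane, and at what rate. For growing encoders, the bootstrap stays valid beyond the range of the normal approximation. The reflected ellipse turns this advantage into correct coverage.

## A Proofs

### A.1 Reduction to one channel

Let $U$ be one of $T$, $Y$ and $(Y,T)$. Let $J_U(\mu)=I(Z;U)$ when $Z\sim\mu$. All three are finite at $P$, and the chain rule gives

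$$\mathbf I(\mu)=\big(J_T(\mu),\ J_T(\mu)+J_Y(\mu)-J_{YT}(\mu)\big).\tag{4}$$

Let $Q$ be the law of $U$, and let $r(z,u)$ be the density of $(Z,U)$ with respect to $P\otimes Q$. It integrates to one in each variable, almost everywhere in the other. Put $R_U=r(Z,U)$ and $\phi_U(Z)=\mathbb E[\log R_U\mid Z]$. Then $\phi=(\phi_T,\phi_T+\phi_Y-\phi_{YT})$.

We have $R_{YT}=R$, $R_T=R\,p(Y|T)\le R$ and $R_Y=1/p(Y)$. Since $\mathbb E[e^{-\iota}\mid Y]\le1$, the event $R\ge R_Y/2$ has conditional probability at least $1/2$ given $Y$. Also $\mathbb E[1/R_U]\le1$. It follows that, for each $U$:

- $\mathbb E\log^j(1+R_U/N)\le 8\,\mathbb E\log^j(1+R/N)$ for $j=1,2$.
- If $R\le K$, then $R_U\le K$.
- The variables $\log R_U$ and $\phi_U$ have every moment that $\iota$ has.

Until the end of Appendix A.2, fix $U$ and define $m_j$ using $R_U$. Set

$$\Psi(x)=x\log x-x+1\ge0,\qquad F(\mu)=\int\Psi\Big(\int r(z,u)\,\mu(dz)\Big)Q(du).$$

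For a probability measure $\mu$, this is the KL divergence of the output law from $Q$. Splitting the logarithm gives the classical compensation identity

$$J_U(\mu)=\mu\phi_U-F(\mu),\qquad \mu\in\{P_N,P_N^*\}.\tag{5}$$

Thus the bias and the mean bootstrap bias of $J_U$ are $-B_N$ and $-B_N^*$, where

$$B_N=\mathbb EF(P_N),\qquad B_N^*=\mathbb EF(P_N^*)-B_N.$$

For fixed $u$, the variables $r_i=r(Z_i,u)$ are i.i.d. and nonnegative with mean one. Put $\ell_i=\log(1+r_i/N)$ and $m_j(u)=\mathbb E[r_1\ell_1^j]$, so that $\int m_j(u)\,Q(du)=m_j$. For nonnegative integer weights $w_i$ summing to $N$, set

$$S=\frac1N\sum_iw_ir_i,\qquad \omega_k=\frac1N\sum_iw_i^k,$$

and let $\mathbb E_w$ denote expectation given the weights. Unit weights correspond to $P_N$, and multinomial weights to $P_N^*$. In both cases $1\le\omega_j\omega_k\le\omega_{j+k}$, and $\mathbb E\omega_k$ is bounded in $N$. For multinomial weights, $\mathbb E\omega_2=2-1/N$.

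Finally, for $0\le x\le s$ with $s>0$,

$$|\Psi(s)-\Psi(s-x)|\le x\big(|\log s|+x/s\big)\le2x\big(|\log s|+\log(1+x)\big).\tag{6}$$

For the first inequality, note that $\Psi(s)-\Psi(s-x)-x\log s=(s-x)\log\frac{s}{s-x}-x$ lies in $[-x^2/s,0]$. For the second, use $x/s\le\min(1,x)+(1-s)_+$.

### A.2 Three lemmas

For a square-integrable function $G$ of independent variables $\zeta_k$, let

$$\mathcal V(G)=\sum_k\mathbb E\big|G-\mathbb E[G\mid\zeta_{-k}]\big|^2.$$

The Efron–Stein (1981) inequality gives $\mathbb E|G-\mathbb EG|^2\le\mathcal V(G)$. Moreover, $\mathcal V(G)\le\sum_k\mathbb E|G-G_k|^2$ whenever $G_k$ does not depend on $\zeta_k$. For functions of $P_N^*$, the independent variables are the $N$ data points and the $N$ resampled indices.

The first mean bound below is familiar from channel resolvability (Hayashi, 2006). Part (iii) extends a bounded-difference argument of Antos and Kontoyiannis (2001).

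**Lemma A.1 (Means and fluctuations).**

- *(i) $0\le B_N\le m_1$ and $0\le B_N^*\le2m_1$.*
- *(ii) If $\log R_U\in L^2$, then $\mathcal V(F(P_N))+\mathcal V(F(P_N^*))\le C(m_1+m_2)/N$.*
- *(iii) In all cases, $\operatorname{Var}J_U(P_N)+\operatorname{Var}J_U(P_N^*)\le C\log^2(eN)/N$.*

*Proof.* (i) Jensen's inequality given $r_i$, followed by $\log(1+w_ir_i/N)\le w_i\ell_i$, yields

$$\mathbb E_w\Psi(S)=\sum_i\frac{w_i}N\mathbb E_w[r_i\log S]\le\omega_2m_1(u).\tag{7}$$

Integrate over $u$ and the weights. Convexity of $F$ gives $B_N^*\ge0$.

(ii) By (5), $0\le F(\mu)\le\mu\phi_U$, so both variables are in $L^2$. Below, $i$ ranges over indices with $w_i\ge1$. By (6), deleting $k\le w_i$ copies of $Z_i$, without renormalizing, changes $F$ by at most $k\Gamma_i$, where

$$\Gamma_i=\frac2N\int r_i\big(|\log S|+w_i\ell_i\big)dQ.$$

Deleting all copies removes the dependence on $Z_i$. Deleting one draw removes the dependence on its index. Since $\int r_i\,dQ=1$, Cauchy–Schwarz gives

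$$\mathcal V(F)\le2\,\mathbb E\sum_iw_i^2\Gamma_i^2\le\frac{16}{N}\int\mathbb E\sum_i\frac{w_i^2}{N}\,r_i\big(\log^2S+w_i^2\ell_i^2\big)dQ.\tag{8}$$

We bound the positive and negative parts of $\log S$ separately, using $\log_+^2s\le2\Psi(s)$ and $s\log_-^2s\le2\Psi(s)$.

The variable $S_{-i}=S-w_ir_i/N$ is at most $S$ and, given the weights, is independent of $r_i$. Since $\log_+S\le\log_+S_{-i}+w_i\ell_i$, (7) gives

$$\mathbb E_w[r_i\log_+^2S]\le4\omega_2m_1(u)+2w_i^2m_2(u).$$

Next let $c_i=\mathbb E_w[r_i\log_-^2S]$. Then $\sum_i(w_i/N)c_i=\mathbb E_w[S\log_-^2S]\le2\omega_2m_1(u)$. Let $S'$ be $S$ with $r_i$ and $r_j$ exchanged, so that $S-S'=(w_i-w_j)(r_i-r_j)/N$. If $w_i\ge w_j$, then

$$c_i-c_j=\tfrac12\mathbb E_w\big[(r_i-r_j)(\log_-^2S-\log_-^2S');\ r_i\ne r_j\big]\le0,$$

because $\log_-^2$ is nonincreasing. Chebyshev's sum inequality for the probability weights $w_i/N$ now gives

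$$\sum_i\frac{w_i^2}Nc_i\le\omega_2\sum_i\frac{w_i}Nc_i\le2\omega_2^2m_1(u).$$

The sum in the last expression of (8) therefore has conditional mean at most $C\omega_4(m_1(u)+m_2(u))$. This proves (ii).

(iii) Let $\mu=(1-1/N)\nu+\delta_z/N$. By the chain rule, $J_U(\mu)-(1-1/N)J_U(\nu)$ is the MI between $U$ and the mixture indicator. It therefore lies in $[0,\log(eN)/N]$. Changing one resampled index changes $J_U$ by at most $\log(eN)/N$, and changing $Z_i$ changes it by at most $w_i$ times that. Apply Efron–Stein. ∎

**Lemma A.2 (Each bias determines the tail).** *Let $0<a<1$. If one of the sequences*

$$\Pr(R_U>N),\qquad B_N,\qquad B_N^*,\qquad B_N-B_N^*$$

*is $O(N^{-a})$, then all are, and so are $m_1$ and $m_2$. The same holds with $o$ in place of $O$.*

*Proof.* In this proof $S$ has unit weights and $S^*$ has multinomial weights $w_i$.

*Step 1: the tail controls the other sequences.* We have $m_j=\int_0^\infty\Pr(R_U>Nx)\,d\log^j(1+x)$, and $\int_0^\infty x^{-a}\,d\log^j(1+x)<\infty$. This bounds $m_j$, using dominated convergence in the $o$ case. Now apply Lemma A.1(i).

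*Step 2: $B_N$ and $B_N^*$ each control the tail.* Let $N\ge3$. The events $A_i=\{r_i\ge2N>\sum_{j\ne i}r_j\}$ are disjoint. Call their union $A$. Independence and Markov's inequality give

$$\mathbb E[S;A]\ge\tfrac12\mathbb E[r_1;r_1\ge2N].$$

On $A$ we have $S\ge2$, so $\Psi(S)\ge cS$. On $A_i\cap\{w_i\ge3\}$ we have $S^*\ge\frac32S$, and $\Pr(w_i\ge3)\ge c$. Hence, on $A$,

$$\mathbb E^*\Psi(S^*)-\Psi(S)=S\,\mathbb E^*\Psi(S^*/S)\ge cS.$$

The left side is nonnegative off $A$. Integrating gives $\min(B_N,B_N^*)\ge c\Pr(R_U\ge2N)$.

*Step 3: $B_N-B_N^*$ controls $B_N$.* For $x\ge0$,

$$\Psi(x)=\int_0^\infty\big(e^{-sx}-e^{-s}+s(x-1)e^{-s}\big)\frac{ds}{s^2}.$$

Indeed, both sides have second derivative $1/x$, and both have value and slope zero at $1$. The integrand is nonnegative. By Tonelli's theorem, among nonnegative variables of mean one, a larger Laplace transform gives a larger mean of $\Psi$.

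Let $y_i=e^{-sr_i/N}\in(0,1]$. Using $x\le e^{x-1}$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E^*e^{-sS^*}=\Big(\frac1N\sum_iy_i\Big)^N\le\prod_ie^{y_i-1}\le\prod_i\frac{1+y_i^2}2=\mathbb E^*e^{-sS^\circ}.$$

Here $S^\circ=\frac2N\sum_i\chi_ir_i$, with independent $\chi_i\sim\mathrm{Bernoulli}(1/2)$. Thus $\mathbb E\Psi(S^*)\le\mathbb E\Psi(S^\circ)$. Conditioning on $n=\sum_i\chi_i$ and integrating over $u$ gives, with $B_0=0$,

$$B_N+B_N^*\le\mathbb E\Big[\frac{2n}NB_n\Big]+\mathbb E\Big[\frac{2n}N\log\frac{2n}N\Big].$$

The last term is at most $\operatorname{Var}(2n/N)=1/N$. Also $B_1=J_U(P)<\infty$. The sequence $(B_n)_{n\ge1}$ is nonincreasing, because $F$ is convex and $P_n$ is the average of its leave-one-out versions.

Choose $\theta<1/2$ with $q:=\theta^{-a}/2<1$. Since $\Pr(n<\theta N)$ is exponentially small,

$$2B_N\le B_{\lceil\theta N\rceil}+|B_N-B_N^*|+O(1/N).$$

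Hence $x_N=N^aB_N$ satisfies $x_N\le qx_{\lceil\theta N\rceil}+N^a|B_N-B_N^*|+o(1)$. In the $O$ case, induction shows that $x_N$ is bounded. In the $o$ case it is bounded and $\limsup x_N\le q\limsup x_N$, so $x_N\to0$. ∎

The expansions in the next lemma extend those for discrete entropy (Harris, 1975) to channels and resampling weights.

**Lemma A.3 (Cancellation of the bias).** *We have $|B_N-B_N^*|\le Cm_2$. If $R_U\le K\le N$ and $\kappa_j=\kappa_j(u)$ are the cumulants of $r_1$, then, with absolute implied constants,*

$$B_N=\frac{\mathbb ER_U-1}{2N}+O\Big(\frac{K^2}{N^2}\Big),\tag{9}$$

$$B_N-B_N^*=\frac{\mathbb E\operatorname{Var}(R_U\mid U)}{2N^2}+\frac1{N^3}\int\Big(4\kappa_2\kappa_3-3\kappa_2^3-\frac{13}{12}\kappa_4\Big)dQ+O\Big(\frac{K^2}{N^3}+\frac{K^4}{N^4}\Big).\tag{10}$$

*Proof.* For $k\in\{4,8\}$ and all $x\ge-1$,

$$\Psi(1+x)=\sum_{j=2}^{k-1}\frac{(-x)^j}{j(j-1)}+O(x^k).\tag{11}$$

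This holds because the remainder divided by $x^k$ extends continuously to $[-1,\infty)$ and vanishes at infinity. Note also that $B_N-B_N^*=2\mathbb EF(P_N)-\mathbb EF(P_N^*)$.

*The general bound.* Fix $u$. Let $\tau=\mathbb E[r_1;r_1>N]$ and $\bar r_i=r_i\mathbf 1\{r_i\le N\}+\tau$, and let $\bar S=\frac1N\sum_iw_i\bar r_i$. Then $\mathbb E\bar r_1=1$, $\bar r_1\le2N$, and

$$\tau+\mathbb E\bar r_1^3/N^2\le Cm_2(u).$$

Moreover, $1\le(\mathbb E\bar r_1^2)^2\le\mathbb E\bar r_1^3$ and $\mathbb E\bar r_1^4\le2N\,\mathbb E\bar r_1^3$. Expanding the moments of the independent sum gives

$$|\mathbb E_w(\bar S-1)^3|+\mathbb E_w(\bar S-1)^4\le C\omega_4m_2(u).\tag{12}$$

Let $S''=\frac1N\sum_iw_ir_i\mathbf 1\{r_i>N\}$. Since $S-S''=\bar S-\tau$, two applications of (6) give

$$|\Psi(S)-\Psi(\bar S)|\le S''(1+|\log S|)+\tau(1+|\log\bar S|).$$

If $S''>0$, then $S>1$ and $|\log S|\le\log(1+S)$. By Jensen's inequality given $r_i$, the first term has conditional mean at most

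$$\sum_i\frac{w_i}N\,\mathbb E_w\big[r_i\big(1+\log(2+w_ir_i/N)\big);\ r_i>N\big]\le C\omega_2m_2(u).$$

For the second term, use $\tau\le\bar S$ and split at $\bar S=1/2$ to get $\tau|\log\bar S|\le\tau(\bar S+1)+16(\bar S-1)^4$. Together with (11) and (12), these bounds yield

$$\mathbb E_w\Psi(S)=\frac{\omega_2\operatorname{Var}\bar r_1}{2N}+O(\omega_4m_2(u)).$$

Take twice the unit-weight value and subtract the multinomial average. The leading terms leave $\operatorname{Var}\bar r_1/(2N^2)\le Cm_2(u)$. Integrate over $u$.

*The expansions.* Now $\mathbb Er_1^j\le K^{j-1}$, so $\kappa_j=O(K^{j-1})$. Given the weights, the $j$th cumulant of $S$ is $\omega_j\kappa_j/N^{j-1}$. In the moment–cumulant formula for $\mathbb E_w(S-1)^j$, only partitions without singletons appear, and one with $l$ blocks contributes $O(\omega_j(K/N)^{j-l})$. Hence (11) with $k=8$ gives

$$\mathbb E_w\Psi(S)=\frac{\omega_2\kappa_2}{2N}+\frac1{N^2}\Big(\frac{\omega_2^2\kappa_2^2}4-\frac{\omega_3\kappa_3}6\Big)+\frac1{N^3}\Big(\frac{\omega_4\kappa_4}{12}-\frac{\omega_2\omega_3\kappa_2\kappa_3}2+\frac{\omega_2^3\kappa_2^3}2\Big)+O\Big(\frac{\omega_8K^4}{N^4}\Big).$$

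Unit weights give (9), since $\int\kappa_2\,dQ=\mathbb ER_U-1$.

For multinomial weights, the joint factorial moments of total order $j$ equal $N(N-1)\cdots(N-j+1)/N^j$. Up to $O(1/N)$, these are the factorial moments of independent Poisson(1) variables. It follows that $\omega_3,\ \omega_4,\ \omega_2^2,\ \omega_2\omega_3,\ \omega_2^3$ have means $5,\ 15,\ 4,\ 10,\ 8$, each up to $O(1/N)$. Substitute these values and $\mathbb E\omega_2=2-1/N$. Equation (10) follows because

$$\kappa_2+\kappa_3-\kappa_2^2=\mathbb Er_1^3-(\mathbb Er_1^2)^2=\operatorname{Var}(R_U\mid U=u).\qquad∎$$

### A.3 Proof of Theorem 3.2

From now on, $B_N$, $B_N^*$ and $m_j$ refer to $U=(Y,T)$. The two biases for $U=Y$ are $O(M/N)$, by Lemma A.1(i) and $\mathbb ER_Y=M$. Subtracting the coordinates in (4) therefore gives

$$b_2-b_1=B_N+O(M/N),\qquad b_2^*-b_1^*=B_N^*+O(M/N).\tag{13}$$

Condition (a) is equivalent to $\Pr(R>N)=o(N^{-1/2})$. Since $\mathbb Ee^{-\iota}\le1$, it implies that $\iota$ and $\phi$ have moments of all orders.

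First assume $\mathbb E\iota^2<\infty$. Then $m_1+m_2\to0$ by dominated convergence. By (4), (5) and Lemma A.1(ii),

$$\sqrt N(\hat{\mathbf I}-\mathbf I-b)=\sqrt N(P_N-P)\phi+o_{L^2}(1),$$

$$\sqrt N(\hat{\mathbf I}^*-\hat{\mathbf I}-b^*)=\sqrt N(P_N^*-P_N)\phi+o_{L^2}(1).$$

The first linear term converges in law to $\mathcal N(0,\Sigma)$. So does the second, conditionally on almost every data sequence, by the bootstrap central limit theorem for square-integrable means (Bickel and Freedman, 1981). Thus $\mathcal L_N$, $\mathcal L_N^\circ$ and $\mathcal L_N^*$ are within $o_P(1)$ in $d_{\rm BL}$ of normal laws with covariance $\Sigma$ and means $\sqrt Nb$, $0$ and $\sqrt Nb^*$.

Statements (b), (c) and (d) therefore say, respectively, that $b-b^*$, $b^*$ and $b$ are $o(N^{-1/2})$. Each implies (a), by (13) and Lemma A.2. Conversely, (a) gives $|b|+|b^*|\le Cm_1=o(N^{-1/2})$. This proves all the assertions when $\mathbb E\iota^2<\infty$.

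It remains to show that each of (b)–(d) forces $\mathbb E\iota^2<\infty$. After averaging over the data, each says that two sequences of laws have $d_{\rm BL}$ distance tending to zero. Their means differ by $\sqrt N$ times $b-b^*$, $b^*$ or $b$, respectively. By Lemma A.1(iii) and Chebyshev's inequality, each law puts mass at least $3/4$ in a ball of radius $O(\log N)$ about its mean. If the two balls were at distance at least $1$, then $d_{\rm BL}$ would be at least $1/2$. The relevant bias is therefore $O(N^{-1/2}\log N)=O(N^{-1/3})$. By (13) and Lemma A.2, $\Pr(R>N)=O(N^{-1/3})$, so $\mathbb E\iota^2<\infty$. ∎

### A.4 Proofs of Corollaries 3.3 and 3.4

Constants in this subsection may depend on the model. Put

$$H(\epsilon)=\mathbb E\min(1,\epsilon e^\iota)=\epsilon\int_0^{1/\epsilon}\Pr(e^\iota>x)\,dx\ \ge\ \Pr(e^\iota>1/\epsilon).$$

Thus (a) is equivalent to $H(\epsilon)=o(\sqrt\epsilon)$ as $\epsilon\to0$.

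For a summable nonnegative sequence $p$, let $h_p(\epsilon)=\sum_v\min(p_v,\epsilon)$. Call $p$ *light* if $h_p(\epsilon)=o(\sqrt\epsilon)$. This is equivalent to $p_{(k)}=o(k^{-2})$. One direction follows from $kp_{(k)}\le h_p(p_{(k)})$. For the other, use $h_p(\epsilon)\le k\epsilon+\sum_{j>k}p_{(j)}$ with $k=\lceil\eta/\sqrt\epsilon\rceil$, and let $\epsilon\to0$ and then $\eta\to0$.

A finite mixture with positive weights is light exactly when all its components are. By conditioning on each label, we may therefore assume that $Y$ is constant. In Corollary 3.3 we then have $H=h_p$, which proves it.

For Corollary 3.4, note that a light $p$ satisfies $h_p(\epsilon)\le C\sqrt\epsilon$ for all $\epsilon>0$. So if $g>0$ and $\int\sqrt g<\infty$ for some measure, dominated convergence gives

$$\int g\,h_p(\epsilon/g)=o(\sqrt\epsilon).\tag{14}$$

Let $q$ be the density of $T$, and let $D_v=v+[0,1)^d$. When $f(x)\in D_v$, we have $p(t|x)\le g(t-v)$ with $g(t)=Ce^{-c|t|^2}$, and $p(t|x)\ge c$ for $t\in D_v$. In particular, $q(t)\le\sum_vp_vg(t-v)$. If $p$ is light, then

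$$H(\epsilon)\le\int\min(q,C\epsilon)\,dt\le\int g\,h_p(C\epsilon/g)\,dt=o(\sqrt\epsilon).$$

Conversely, assume (a). Call $v$ a *peak* if $p_{v'}\le p_ve^{|v'-v|}$ for all $v'$, and let $\tilde p$ be the restriction of $p$ to the peaks. For a peak $v$, we have $q\le Cp_v$ on $D_v$. Restricting the expectation defining $H$ to the events $\{f(X)\in D_v,\ T\in D_v\}$ gives $H\ge c\,h_{\tilde p}$. Hence $\tilde p$ is light.

For any $v$, let $\hat v$ maximize $p_{v'}e^{-|v'-v|}$ over $v'$. By the triangle inequality $\hat v$ is a peak, and $p_v\le p_{\hat v}e^{-|\hat v-v|}$. Applying (14) to $\tilde p$ and counting measure,

$$h_p(\epsilon)\le\sum_{v\in\mathbb Z^d}e^{-|v|}h_{\tilde p}(\epsilon e^{|v|})=o(\sqrt\epsilon).$$

Finally, $\mathbb E|f(X)|^d<\infty$ gives $\Pr(|f(X)|>x)=o(x^{-d})$. A ball of radius $x\ge1$ meets $O(x^d)$ cubes, so $kp_{(2k)}\le\sum_{j>k}p_{(j)}=o(1/k)$. For sharpness, take $\Lambda=\mathrm{Id}$ and let $f(X)\in\mathbb Z^d$ have masses $p_v\propto(1+|v|)^{-2d}$. Then $I(X;T)$ and all moments of order below $d$ are finite, but $p_{(k)}\asymp k^{-2}$. ∎

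### A.5 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* The bounds (3) follow from Appendix A.1 and Lemmas A.1(i) and A.3.

In Theorem 3.1, let $d\le2$ and $\mathbb ED=0$, and take $\Delta=|D|$ and $\Delta_i=|\mathbb E[D\mid\zeta_{-i}]|$. By Cauchy–Schwarz and Efron–Stein, the bound is at most

$$C\Big(\sum_i\mathbb E|\xi_i|^3+\mathcal V(D)^{1/2}\Big).\tag{15}$$

Put $\psi=\Sigma^{-1/2}(\phi-\mathbf I)$ and $G(\mu)=\sqrt N\,\Sigma^{-1/2}(\mathbf I(\mu)-\mu\phi)$. Then $\mathbb E|\psi|^3\le\sqrt2\rho$, and Lemma A.1(ii) gives $\mathcal V(G(P_N))+\mathcal V(G(P_N^*))\le C\varepsilon_N^2$. Applying (15) with $\xi_i=\psi(Z_i)/\sqrt N$ and $D=G(P_N)-\mathbb EG(P_N)$ bounds the first term of (2).

For the second term, write

$$\sqrt N\,\Sigma^{-1/2}(\hat{\mathbf I}^*-\mathbb E^*\hat{\mathbf I}^*)=\sqrt N(P_N^*-P_N)\psi+\big(G(P_N^*)-\mathbb E^*G(P_N^*)\big).\tag{16}$$

The conditional covariance $A$ of the linear term is the sample covariance of $\psi$. Hence $\mathbb E\|A-\mathrm{Id}\|_F\le C\rho/\sqrt N$, and $\|A-\mathrm{Id}\|_F\le1/2$ outside an event of probability at most $C\varepsilon_N$.

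When this holds, multiply (16) by $A^{-1/2}$ and apply (15) given the data. The third-moment term has expectation at most $C\rho/\sqrt N$. The conditional Efron–Stein sum has expectation at most $C\mathcal V(G(P_N^*))$. By Pinsker's inequality, $\mathcal N(0,A)$ and $\mathcal N(0,\mathrm{Id})$ differ by at most $C\|A-\mathrm{Id}\|_F$ in total variation. The conditional law of (16) is therefore within expected distance $C\varepsilon_N$ of $\mathcal N(0,\mathrm{Id})$.

The remaining shift is

$$\sqrt N\,\Sigma^{-1/2}(\mathbb E^*\hat{\mathbf I}^*-\hat{\mathbf I})=\mathbb E^*G(P_N^*)-G(P_N).\tag{17}$$

It has mean $\sqrt N\,\Sigma^{-1/2}b^*$ and, by Efron–Stein, total variance at most $C\varepsilon_N^2$. The proof is completed by

$$d_{\rm C}\big(\mathcal N(x,\mathrm{Id}),\mathcal N(y,\mathrm{Id})\big)=2\Phi(|x-y|/2)-1\asymp\min(1,|x-y|),\tag{18}$$

where $\Phi$ is the standard normal distribution function. The argument for one coordinate is identical. ∎

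*Proof of Corollary 3.6.* Let $a=1/2+\gamma$. The tail condition and Lemma A.2 give $m_1+m_2=O(N^{-a})$. Hence $\varepsilon_N=O(N^{-a/2})=O(N^{-\gamma})$, and (2), (3) and (18) give both rates.

Conversely, by (2) and (18), either rate implies that the corresponding bias, $b$ or $b-b^*$, is $O(N^{-a}+N^{-1/2}\varepsilon_N)$. Since $\varepsilon_N\to0$, (13) and Lemma A.2 give $\Pr(R>N)=O(N^{-a'})$ with $a'=1/2$. Whenever this holds for some $a'<a$, we have $\varepsilon_N=O(N^{-a'/2})$. The same argument then replaces $a'$ by $\min(a,(1+a')/2)$. Since $a<1$, finitely many steps reach $a$. For constant $Y$ the second coordinate vanishes, and the argument applies to the first. ∎

### A.6 Proofs of Theorem 3.7 and Corollary 3.8

*A coverage formula.* Consider any sequence of models with $\varepsilon_N\to0$. The conditional law and covariance of (16) converge in probability to those of $\zeta\sim\mathcal N(0,\mathrm{Id})$. The squared Mahalanobis radius of the ellipses thus converges to the quantile $\chi^2_{2,1-\delta}$. Their centers are $\hat{\mathbf I}\pm(\mathbb E^*\hat{\mathbf I}^*-\hat{\mathbf I})$. By (2) and (17),

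$$\Pr(\mathbf I\in\mathcal E_\pm)=\Pr\Big(\big|\zeta+\sqrt N\,\Sigma^{-1/2}(b\pm b^*)\big|^2\le\chi^2_{2,1-\delta}\Big)+o(1).\tag{19}$$

To verify this, pass to a subsequence on which the shift either converges, so that Slutsky's lemma applies, or tends to infinity, so that both probabilities vanish. The probability on the right equals $1-\delta$ at shift zero and decreases strictly with the norm of the shift.

*Proof of Corollary 3.8.* For a fixed model, $\varepsilon_N\to0$. By (3), (13), Lemma A.2 and $B_N,B_N^*\ge0$, each shift in (19) tends to zero exactly when (a) holds. ∎

*Proof of Theorem 3.7: sufficiency.* On $\mathcal C(K)$ we have $m_j\le(K/N)^j$, so $\varepsilon_N\to0$ uniformly when $K=o(N)$. By (3),

$$|b|+|b^*|\le CK/N,\qquad |b-b^*|\le CK^2/N^2.$$

For a deterministic encoder, $R_U=1/Q(\{U\})$ is a function of $U$ for all three outputs. The first term of (10) then vanishes, and $|b-b^*|\le CK^3/N^3$. These three bounds are $o(N^{-1/2})$ under the three stated conditions. Apply (2), (18) and (19).

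*Necessity.* Let $X_0\sim\mathrm{Bernoulli}(1/3)$, and let $Y$ be $X_0$ flipped with probability $1/4$. Let $X_1$ be independent of these and uniform on $\{1,\dots,k\}$. Set $X=(X_0,X_1)$ and $T=(X_0,T_1)$, where $T_1$ copies $X_1$ with probability $\eta$ and is otherwise a fresh uniform draw.

Up to an additive constant,

$$\phi=\Big(-\log p(X_0),\ \log\frac{p(Y|X_0)}{p(Y)}\Big).$$

The first coordinate is a nonconstant function of $X_0$, and the second varies with $Y$ for fixed $X_0$. So $\Sigma$ is nonsingular, and $\Sigma$ and $\rho$ do not depend on $k$ or $\eta$. The only requirement on $\lambda_0$ and $\rho_0$ is that they admit these values. Moreover,

$$R=\frac{1-\eta+\eta k\,\mathbf 1\{T_1=X_1\}}{p(X_0,Y)}\le12k.$$

Let $k\to\infty$ with $k=o(N)$, and take $U=(Y,T)$.

- If $\eta=1$, then $\mathbb ER=4k$, and (9) gives $B_N+B_N^*\ge B_N\asymp k/N$.
- If $\eta=1/2$, then $\Pr(T_1=X_1\mid U)=\frac12+\frac1{2k}$, so $\operatorname{Var}(R\mid U)\asymp k^2$. By (10), $B_N-B_N^*\asymp k^2/N^2$.
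- If $\eta=1$, the encoder is deterministic. Here $r_1$ equals $k/p(x_0,y)$ with probability $p(x_0,y)/k$ and is otherwise zero, so $\kappa_j\sim(k/p(x_0,y))^{j-1}$. Since $4-3-\frac{13}{12}=-\frac1{12}$, (10) gives $|B_N-B_N^*|\asymp k^3/N^3$.

Let $a$ be $1/2$, $3/4$ or $5/6$, respectively. If $K_N$ is not $o(N^a)$, then $K_N\ge c_0N^a$ along a subsequence, for some $c_0>0$. Choose $k=\lfloor c_0N^a/12\rfloor$. Along this subsequence the model lies in $\mathcal C(K_N)$ and $\varepsilon_N\to0$. By (13), $\sqrt N$ times the relevant bias stays away from zero. Equations (2), (18) and (19) show that both conclusions fail. ∎
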